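\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}
\title{Sharp Rates of Distributed Proximal Algorithms for a Well-Conditioned Sum of Maximal Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
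\maketitle

\begin{abstract}
This paper studies how fast the agents of a network can find a zero of the sum of their private maximal monotone operators by proximal steps, when regularity is assumed only of the sum. Let the sum be Lipschitz continuous and let its inverse be Lipschitz continuous at zero, so that the centralized proximal point algorithm converges linearly for every constant penalty parameter. We prove that no deterministic resolvent splitting method with a constant penalty inherits this property in Hilbert space. More precisely, with penalties $\alpha_1,\alpha_2,\dots$, the error after $k$ resolvent evaluations can be forced to stay above $\exp(-202\sqrt{\Lambda_k})$, where $\Lambda_k=\sum_{m\le k}(1+1/\alpha_m)$. We design a distributed algorithm that attains the resulting optimal rate $\exp(-ck^{(1+p)/2})$ with penalties no smaller than $k^{-p}$, $0\le p\le1$. The order of the exponent is exact for two agents, and exact up to a logarithmic factor on any network. For $p>1$ the algorithm converges linearly. Thus diminishing penalties are necessary and sufficient for linear convergence. We also determine the exact worst-case rate of the Proximal-Correction Algorithm of Gong and Zhang. It is $\exp(-ck^{1/5})$ in general and $\exp(-ck^{1/3})$ for strongly monotone sums, whereas it is linear for convex minimization.
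\end{abstract}

\section{Introduction}
Let $N\ge2$ agents occupy the vertices of a connected undirected graph $\mathcal G$. Agent $i$ owns a maximal monotone operator $T_i$ on a real Hilbert space $H$. It accesses $T_i$ through the resolvent $\prox_{\alpha T_i}=(I+\alpha T_i)^{-1}$, where $\alpha>0$ is the penalty parameter. By communicating along the edges, the agents want to
\begin{equation}\label{P}
\text{find}\quad z\in H\quad\text{with}\quad 0\in\tilde T(z):=\sum_{i=1}^NT_i(z).
\end{equation}
Distributed convex minimization, saddle point problems and programs with coupled constraints all have this form.

If one could evaluate the resolvent of $\tilde T$, the proximal point algorithm (PPA) would converge linearly, for any constant penalty, whenever $\tilde T^{-1}$ is Lipschitz continuous at $0$ \cite{Roc}. Gong and Zhang \cite{GZ} proposed the Proximal-Correction Algorithm as a distributed counterpart of PPA. For subdifferentials it coincides with P-EXTRA \cite{Shi}. Its purpose is to replace the diminishing penalties of earlier distributed proximal methods by a constant one. The linear rate in \cite{GZ} assumes Lipschitz continuity of the inverse of an auxiliary primal-dual operator $\Phi$, and that paper asks which conditions on the $T_i$ guarantee it. Behind this lies a basic question about splitting: \emph{can a well-conditioned problem still be solved at a linear rate after it has been divided among the agents?}

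We first review related work. Linear rates for Douglas--Rachford splitting are known when an individual operator is Lipschitz continuous or cocoercive \cite{LM,Gis,MV}. Linear rates for primal-dual methods are known under error bounds, which are verified from the smooth or polyhedral structure of the individual terms \cite{LFP,YZZ}. Recent accelerated distributed methods for inclusions also use local Lipschitz constants \cite{NNT}. In the other direction, dimension-independent linear rates are impossible when the sum is nonsmooth \cite{AS,WS,ARYS}. The lower bounds of \cite{Zhou} for finite-sum inclusions concern operator values and not resolvents. None of these results covers a regular sum of arbitrary monotone terms.

For a Lipschitz continuous sum whose inverse is Lipschitz continuous at $0$, we obtain the following answers.
\begin{enumerate}[(1)]
\item No deterministic method whose penalties are bounded away from zero converges linearly on all such problems in $\ell^2$. This holds with unlimited memory and communication, and even if $\tilde T-I$ is $\frac14$-Lipschitz. A linear rate requires $\sum_{m\le k}1/\alpha_m$ to grow at least like $k^2$ (Theorem \ref{thm_lower}).
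\item With penalties at least $k^{-p}$ in round $k$, the optimal order of $\log(1/\text{error})$ is $k^{\min\{1,(1+p)/2\}}$. A new distributed algorithm attains it, with a logarithmic loss only when $N\ge3$ and $p\le1$ (Theorem \ref{thm_new}).
\item In $\R^n$, the operator $\Phi$ satisfies an error bound with a squared logarithm. For Proximal-Correction, $\log(1/\text{error})$ is of order at least $k^{1/5}$ in general, $k^{1/3}$ for strongly monotone sums, and $k$ for convex minimization. Private polyhedral constraints are allowed (Theorem \ref{thm_PC}). The exponents $1/5$ and $1/3$ are sharp for two agents in the plane (Theorem \ref{thm_sharp}).
\end{enumerate}

The reason is that the sum controls only the symmetric parts of the derivatives of the $T_i$. Their skew parts can diverge logarithmically and cancel. This is the classical failure of Korn's inequality in $L^\infty$ \cite{dLM}, and Lemma \ref{lem_korn} is a variant of Reimann's modulus of continuity for fields of bounded strain \cite{Rei}. Deriving rates from non-Lipschitz error bounds is a known technique; see \cite{LL}. Our algorithm combines the extragradient method \cite{Kor,Tse} with restarted Halpern iterations \cite{Lie,Dia}. The general lower bound uses Nemirovsky's resisting rotations \cite{Nem} and the Blaschke product argument of rational approximation \cite{Wal}.

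Section 2 gives notation, examples and assumptions. Section 3 describes the two algorithms, and Section 4 proves their rates. Section 5 proves the lower bounds, and Section 6 concludes.

\section{Preliminaries}
\subsection{Notions and Notations}
We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, the implied constants and the positive constants $c,M$ may depend on the problem, the network, the parameters and the starting point, but not on the iteration. We put $\|x\|_Q^2=\ip{x}{Qx}$, $t_+=\max\{t,0\}$ and
\[
h(t)=\log(e+1/t).
\]
The function $t\,h(t)$, with value $0$ at $0$, is increasing. We use the standard facts that a monotone operator is locally bounded in the interior of its domain, and that a continuous monotone map on $H$ is maximal \cite{BC}.

\begin{defi}[\cite{Roc}]
The inverse $\tilde T^{-1}$ is \emph{Lipschitz continuous at $0$} if $\tilde T$ has a zero $z^*$ and there are $a,\tau>0$ such that $\|z-z^*\|\le a\|w\|$ whenever $w\in\tilde T(z)$ and $\|w\|\le\tau$.
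\end{defi}

A multifunction between Euclidean spaces is \emph{polyhedral} if its graph is a finite union of convex polyhedra.

\begin{propo}[Robinson \cite{Rob}]\label{prop_rob}
Let $S$ be polyhedral with $S^{-1}(0)\ne\emptyset$. There are $M,\delta>0$ such that $\dist(x,S^{-1}(0))\le M\|w\|$ whenever $w\in S(x)$ and $\|w\|\le\delta$.
\end{propo}

\begin{propo}[Lieder \cite{Lie}]\label{prop_lie}
Let $\mathcal N:H\to H$ be nonexpansive with a fixed point $b^*$, and let $b^{m+1}=\frac1{m+2}b^0+\frac{m+1}{m+2}\mathcal N(b^m)$. Then $\|b^m-\mathcal N(b^m)\|\le2\|b^0-b^*\|/(m+1)$ for all $m\ge0$.
\end{propo}

\subsection{Examples and Assumptions}
In both examples $N=2$ and $H=\R^2=\mathbb C$, with imaginary unit $\ii$. We write $\ell(z)=\log(1/|z|)$. The operators have the form $T_i(z)=\lambda_i(z)z$ for $z\neq0$, and $T_i(0)=0$.

\begin{examp}\label{ex_1}
With $z=x+\ii y$, split the saddle function $x^2-y^2$ into
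\[
L_{1,2}(x,y)=\tfrac12(x^2-y^2)\pm\tfrac12xy\log|z|.
\]
The function $\phi=xy\log|z|$ is $C^1$. Away from the origin, $\phi_{xx}=xy|z|^{-2}(3-2x^2|z|^{-2})$, so $|\phi_{xx}|\le\frac32$, and likewise $|\phi_{yy}|\le\frac32$. Hence both $L_i$ are strongly convex-concave. Their monotone operators $T_i=\partial_xL_i-\ii\partial_yL_i$ have
\[
\lambda_{1,2}(z)=1\pm\tfrac12\big(\ii\ell(z)+xy/z^2\big),\qquad\tilde T=2I.
\]
\end{examp}

\begin{examp}\label{ex_2}
Let $J=\bigcup_{j\ge0}[4^j,2\cdot4^j]$, $\sigma(\ell)=\exp(-\frac12\dist(\ell,J))$ and $\kappa(\ell)=\frac12\int_0^\ell\sigma$. With $\ell=\ell(z)$, set
\[
\lambda_1=\sigma(\ell)+\ii(1+\kappa(\ell)),\qquad\lambda_2=\sigma(\ell)-\ii\kappa(\ell).
\]
We have $|d\lambda_i/d\ell|\le\sigma$ almost everywhere, and $\sigma(\ell+s)\le e^s\sigma(\ell)$ for $s\ge0$. For $0<|z'|\le|z|$, integration gives $|\lambda_i(z)-\lambda_i(z')|\le\sigma(\ell(z))(|z|/|z'|-1)$. Therefore
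\begin{equation}\label{eq_ex}
|T_i(z)-T_i(z')-\lambda_i(z)(z-z')|\le\sigma(\ell(z))\,|z-z'|,
\end{equation}
and this also holds for $z'=0$. Since $\operatorname{Re}\lambda_i=\sigma$, the continuous maps $T_i$ are monotone. By \eqref{eq_ex}, the sum $\tilde T(z)=(2\sigma+\ii)z$ is $5$-Lipschitz. It also satisfies $|\tilde T(z)|\ge|z|$.
\end{examp}

Proximal-Correction will be analyzed under the next three assumptions.

\begin{ass}\label{ass_1}
$H=\R^n$, each $T_i$ is maximal monotone, and $\tilde T^{-1}$ is Lipschitz continuous at $0$.
\end{ass}

\begin{ass}[mixing matrices]\label{ass_2}
$W$ and $\tilde W$ are symmetric $N\times N$ matrices whose off-diagonal entries vanish outside the edges of $\mathcal G$. They satisfy $W\1=\tilde W\1=\1$, ${\rm null}(\tilde W-W)={\rm span}\{\1\}$, $\tilde W\succ0$ and $(I+W)/2\succeq\tilde W\succeq W$.
\end{ass}

\begin{ass}\label{ass_3}
On an open ball around $z^*$ we have $T_i=F_i+P_i$, where $F_i$ is single-valued and monotone, $P_i$ is polyhedral and monotone, and $\tilde F=\sum_iF_i$ is $L$-Lipschitz.
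\end{ass}

A sum of sets is a singleton only if every term is. Hence, for $P_i=0$, Assumption \ref{ass_3} says only that $\tilde T$ is single-valued and Lipschitz continuous near $z^*$. The terms $P_i$ accommodate private polyhedral constraints and regularizers. For the optimal rates we use a global version, which both examples also satisfy.

\begin{ass}\label{ass_4}
Each $T_i$ is maximal monotone on the Hilbert space $H$. The sum $\tilde T$ is single-valued and $L$-Lipschitz on $H$, and has a zero $z^*$ with $\|z-z^*\|\le a\|\tilde T(z)\|$ for all $z$.
\end{ass}

\section{Design of Algorithms}
\subsection{Proximal-Correction Algorithm}
Let $Z$ be the matrix with rows $z_1,\dots,z_N$, let $T$ act on row $i$ by $T_i$, and put $C=\tilde W-W$. The algorithm of \cite{GZ} starts from any $Z^0$ and $Y^0=\sqrt CZ^0$, and iterates
\begin{equation}\label{eq_PC}
Z^{k+1}=\prox_{\alpha T}\big(\tilde WZ^k-\sqrt CY^k\big),\qquad Y^{k+1}=Y^k+\sqrt CZ^{k+1}.
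\end{equation}
Its auxiliary operator acts on $\xi=(Z,Y)$ by
\[
\Phi(\xi)=\big(\alpha T(Z)+\sqrt CY,\ -\sqrt CZ\big).
\]
Let $\Xi=\Phi^{-1}(0)$, and let $Z^*$ have all rows equal to $z^*$. The range of $\sqrt C$ is $\1^\perp$. Hence, under Assumptions \ref{ass_1} and \ref{ass_2},
\[
\Xi=\{(Z^*,Y):0\in\alpha T(Z^*)+\sqrt CY\}\neq\emptyset.
\]

\begin{rem}
Adding the same vector to all rows of $Y$ does not change $\Phi$. So $\Xi$ is never a singleton, and the Lipschitz hypothesis of \cite[Theorem 4.4]{GZ} cannot hold literally. We work with its natural replacement, a bound on $\dist(\xi,\Xi)$.
\end{rem}

\subsection{Proximal-Evaluation Algorithm}
Let Assumption \ref{ass_4} hold. The idea is to use the resolvents to evaluate $\tilde T$ approximately, so that the large skew parts cancel before a step is taken. Agent $i$ stores a pair $(y_i,v_i)$ with $v_i=T_i(y_i)$. We need three procedures.

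\smallskip\noindent$\mathrm{Cycle}_i(x,b^0,\eta)$. For $m=0,1,\dots$, agent $i$ computes
\[
y^m=\prox_{\alpha T_i}(x+\alpha b^m),\qquad
b^{m+1}=\frac{b^0}{m+2}+\frac{m+1}{m+2}\Big(b^m+\frac2\alpha(x-y^m)\Big).
\]
At the first $m$ with $\|y^m-x\|\le\eta$, it stops and stores $y_i=y^m$, $v_i=b^m+(x-y^m)/\alpha$. This is Halpern's iteration for the nonexpansive map
\[
\mathcal N(b)=\big(x-(2\prox_{\alpha T_i}-I)(x+\alpha b)\big)/\alpha,
\]
which fixes $T_i(x)$. So the cycle terminates, since Proposition \ref{prop_lie} gives
\begin{equation}\label{eq_cycle}
\|y^m-x\|\le\frac{\alpha\|b^0-T_i(x)\|}{m+1}.
\end{equation}

\noindent$\mathrm{Track}_i(x,\eta)$. While $\|y_i-x\|>\eta$, agent $i$ runs $\mathrm{Cycle}_i(x,v_i,\|y_i-x\|/2)$.

\smallskip\noindent$\mathrm{Sum}_s(x)$, with $\eta_s=q^s/s$. If $N\ge3$, all agents run $\mathrm{Track}_i(x,\eta_s)$ in parallel. If $N=2$, agent 1 runs $\mathrm{Track}_1(x,q^s)$ and then agent 2 runs $\mathrm{Cycle}_2(y_1,-v_1,\eta_s)$. In both cases $\sum_iv_i$ is then accumulated along a spanning tree and returned to all agents.

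\smallskip
In one \emph{round}, each agent makes at most one resolvent evaluation and one exchange with its neighbors. The communication in $\mathrm{Sum}_s$ takes $O(N)$ rounds.

\begin{algorithm}[htbp]
\caption{Distributed Proximal-Evaluation Algorithm}\label{alg}
\begin{algorithmic}
\STATE Choose $p\ge0$, a common point $z^1$, and $q\in(q_0,1)$, where $q_0^2=1-3/(4aL)^2$.
\STATE Set $\gamma=1/(2L)$, $y_i=\prox_{T_i}(z^1)$ and $v_i=z^1-y_i$.
\FOR{stages $s=1,2,\dots$}
\STATE $\alpha=k_s^{-p}$, where $k_s$ is the index of the first round of stage $s$;
\STATE $\bar z^s=z^s-\gamma\,\mathrm{Sum}_s(z^s)$;
\STATE $z^{s+1}=z^s-\gamma\,\mathrm{Sum}_s(\bar z^s)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The penalty of Algorithm \ref{alg} in round $k$ is at least $k^{-p}$. For $p=0$ it is constant.

\section{Convergence Analysis}
We first show what a Lipschitz continuous sum implies for its terms. From this we derive error bounds for $\Phi$, and then the rates of both algorithms.

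\begin{lem}\label{lem_korn}
Let $F_1,\dots,F_N$ be monotone maps on an open convex set $\Omega\subset H$ whose sum is $L$-Lipschitz, and let $F$ be one of them.
\begin{enumerate}[(a)]
\item Let the closed ball of radius $\max\{s,t\}$ around $y$ lie in $\Omega$, where $s,t>0$. Put $\Delta(u,s)=(F(y+su)-F(y))/s$. For all unit vectors $u,v$,
\begin{align}
\|\Delta(u,s)-\Delta(u,t)\|&\le10L\big(1+|\log_2(s/t)|\big),\label{eq_k1}\\
|\ip{\Delta(u,s)}{v}+\ip{\Delta(v,t)}{u}|&\le15L\big(1+|\log_2(s/t)|\big).\label{eq_k2}
\end{align}
\item Let the closed ball of radius $3R$ around $z^*$ lie in $\Omega$. There is $M_R$ such that
\[
\|F(x)-F(y)\|\le M_R\,\|x-y\|\,h(\|x-y\|)
\]
on the ball of radius $R$ around $z^*$. If $\Omega=H$, then $M_R=O(\log R)$ as $R\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Since the other terms are monotone,
\begin{equation}\label{eq_two}
0\le\ip{F(x)-F(x')}{x-x'}\le L\|x-x'\|^2.
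\end{equation}
Take $x=y+su$ and $x'=y+tv$, and let $X$ be the sum inside the absolute value in \eqref{eq_k2}. Then
\begin{equation}\label{eq_three}
\ip{F(x)-F(x')}{x-x'}=s^2\ip{\Delta(u,s)}{u}+t^2\ip{\Delta(v,t)}{v}-stX.
\end{equation}
By \eqref{eq_two}, the two inner products on the right lie in $[0,L]$, and the left side lies in $[0,L(s+t)^2]$. Hence $|X|\le L(s+t)^2/(st)$, which is at most $5L$ if $\frac12\le s/t\le2$. For such $s,t$, apply this bound to $(s,t)$ and to $(t,t)$, subtract, and maximize over $v$. This gives $\|\Delta(u,s)-\Delta(u,t)\|\le10L$. Chaining over dyadic scales proves \eqref{eq_k1}. Combining \eqref{eq_k1} with the bound for $(t,t)$ proves \eqref{eq_k2}.

(b) The map $F$ is bounded on a small sphere around $z^*$. By \eqref{eq_k1} with $y=z^*$, it is bounded on the ball of radius $3R$, and the bound is $O(R\log R)$ as $R\to\infty$ if $\Omega=H$. So $\Delta(u,2R)$ is bounded uniformly over base points $y$ in the ball of radius $R$, by $O(\log R)$ in the latter case. Now use \eqref{eq_k1} with $s=\|x-y\|$ and $t=2R$.
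\end{proof}

Under Assumption \ref{ass_3} it follows that, near $z^*$,
\begin{equation}\label{eq_mod}
\|F_i(x)-F_i(y)\|\lesssim\omega(\|x-y\|)\quad\text{with}\quad\omega(t)=t\,h(t).
\end{equation}
If every $F_i$ is Lipschitz continuous, we take $\omega(t)=t$ instead. In both cases $\omega$ is increasing, $\omega(t)\ge t$, and $\omega(Mt)\le M\omega(t)$ for $M\ge1$. Put
\[
g_i(z)=\ip{F_i(z)-F_i(z^*)}{z-z^*}\ge0.
\]

\begin{propo}\label{prop_eb}
Let Assumptions \ref{ass_1}--\ref{ass_3} hold. The following bounds hold uniformly over all $\xi=(Z,Y)$ and $w\in\Phi(\xi)$ for which $\|Z-Z^*\|$ and $\|w\|$ are small enough:
\begin{enumerate}[(a)]
\item $\|Z-Z^*\|\lesssim\omega(\|w\|)$;
\item $\dist(\xi,\Xi)\lesssim\|w\|+\omega(\|Z-Z^*\|)\lesssim\omega(\omega(\|w\|))$;
\item if $\tilde F$ is strongly monotone, then $\|Z-Z^*\|^2\lesssim\|w\|^2+\sum_ig_i(z_i)$.
\end{enumerate}
\end{propo}
\begin{proof}
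Write $w=(\alpha V+\sqrt CY,-\sqrt CZ)$, where $V$ has rows $v_i=F_i(z_i)+p_i$ with $p_i\in P_i(z_i)$. Since $\1^\top\sqrt C=0$, we have $\|\sum_iv_i\|\lesssim\|w\|$.

(a) Consider the multifunction that sends $(Z,p_1,\dots,p_N)$ to $\sqrt CZ$ if all $p_i\in P_i(z_i)$, and to the empty set otherwise. It is polyhedral and has a zero. Proposition \ref{prop_rob} gives a point $z'$ and $p_i'\in P_i(z')$ with $\|z'-z_i\|+\|p_i'-p_i\|\lesssim\|w\|$ for all $i$. By \eqref{eq_mod}, the element $\tilde F(z')+\sum_ip_i'$ of $\tilde T(z')$ has norm $O(\omega(\|w\|))$. Assumption \ref{ass_1} yields $\|z'-z^*\|\lesssim\omega(\|w\|)$, and (a) follows.

(b) Let $F$ and $P$ act row by row. The multifunction
\[
(Z,Y)\mapsto\big(\alpha F(Z^*)+\alpha P(Z)+\sqrt CY,\ Z-Z^*\big)
\]
is polyhedral and its zero set is $\Xi$. By \eqref{eq_mod}, its value at $\xi$ contains an element of norm $O(\|w\|+\omega(\|Z-Z^*\|))$. Apply Proposition \ref{prop_rob} and then (a).

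(c) Let $\mu$ be the modulus of strong monotonicity. Put $r=\|z_1-z^*\|$ and $t_i=\|z_i-z_1\|\lesssim\|w\|$. Use \eqref{eq_three} and \eqref{eq_k2} with base point $z_1$, $x=z^*$ and $x'=z_i$. For $r,t_i>0$ this gives
\[
g_i(z_i)\ge g_i(z_1)-15Lrt_i\big(1+|\log_2(r/t_i)|\big).
\]
Also $\sum_ig_i(z_1)\ge\mu r^2$. Hence there is a fixed $\epsilon>0$ such that $\sum_ig_i(z_i)\ge\mu r^2/2$ whenever $\max_it_i\le\epsilon r$. Otherwise $r\le\max_it_i/\epsilon\lesssim\|w\|$.
\end{proof}

\subsection*{Convergence Rate of Proximal-Correction Algorithm}
\begin{thm}\label{thm_PC}
Let Assumptions \ref{ass_1}--\ref{ass_3} hold. For every $\alpha>0$ and every $Z^0$, the iterates \eqref{eq_PC} satisfy $\|z_i^k-z^*\|=O(\exp(-ck^\beta))$ for all $i$, where
\begin{enumerate}[(a)]
\item $\beta=1/5$ in general;
\item $\beta=1/3$ if $\tilde F$ is strongly monotone near $z^*$;
\item $\beta=1$ if every $F_i$ is Lipschitz continuous near $z^*$. This is automatic if the $F_i$ are gradients of convex functions.
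\end{enumerate}
\end{thm}
\begin{proof}
We derive an energy identity, combine it with the error bounds, and solve the resulting recursion.

\step{1} Put $Q={\rm diag}(\tilde W,I)$ and $D=I+W-2\tilde W\succeq0$, and let
\[
V^{k+1}=(\tilde WZ^k-\sqrt CY^k-Z^{k+1})/\alpha\in T(Z^{k+1}).
\]
Since $I-C=\tilde W+D$, the vector
\[
w^{k+1}=\big(\alpha V^{k+1}+\sqrt CY^{k+1},-\sqrt CZ^{k+1}\big)\in\Phi(\xi^{k+1})
\]
equals $Q(\xi^k-\xi^{k+1})-(DZ^{k+1},0)$. Let $\xi^*=(Z^*,Y^*)\in\Xi$ and $V^*=-\sqrt CY^*/\alpha\in T(Z^*)$. Take the inner product of both expressions for $w^{k+1}$ with $\xi^{k+1}-\xi^*$, and use $DZ^*=0$. We obtain
\begin{multline}\label{eq_energy}
\|\xi^k-\xi^*\|_Q^2-\|\xi^{k+1}-\xi^*\|_Q^2\\
=\|\xi^{k+1}-\xi^k\|_Q^2+2\|Z^{k+1}\|_D^2+2\alpha\ip{V^{k+1}-V^*}{Z^{k+1}-Z^*}.
\end{multline}
All terms on the right are nonnegative, and the first two add up to at least $c\|w^{k+1}\|^2$. So $\xi^k$ is bounded and $w^k\to0$. The graph of $\Phi$ is closed, so all cluster points lie in $\Xi$. Thus the $Q$-distance $d_k$ from $\xi^k$ to $\Xi$ decreases to $0$. As $\|Z^k-Z^*\|\lesssim d_k$, it suffices to bound $d_k$, and we may assume that $d_k>0$ for all $k$.

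\step{2} Put $\delta_k=(d_k^2-d_{k+1}^2)^{1/2}$ and choose $\xi^*$ nearest to $\xi^k$ in \eqref{eq_energy}. Then $\|w^{k+1}\|\lesssim\delta_k$. For large $k$, monotonicity of the $P_i$ also gives $\sum_ig_i(z_i^{k+1})\lesssim\delta_k^2$. Proposition \ref{prop_eb} yields $d_{k+1}\lesssim\omega(\omega(\delta_k))$ in general, and $d_{k+1}\lesssim\omega(\delta_k)$ in case (b). Therefore, for large $k$,
\begin{equation}\label{eq_rec}
d_{k+1}\lesssim\delta_k\,h(\delta_k)^m,
\end{equation}
with $m=2,1,0$ in cases (a), (b), (c), respectively.

\step{3} Put $\ell_k=\log(1/d_k)$. For large $k$, \eqref{eq_rec} implies $d_{k+1}\le\sqrt{\delta_k}$, so $h(\delta_k)\lesssim\ell_{k+1}$. Then \eqref{eq_rec} gives $d_k^2\ge d_{k+1}^2(1+c\,\ell_{k+1}^{-2m})$. Hence $\ell_{k+1}-\ell_k\gtrsim\ell_{k+1}^{-2m}$ and $\ell_k\ge1$ from some index $k_0$ on. The sequence $\ell_k$ is nondecreasing, so summation gives $\ell_k\gtrsim(k-k_0)\ell_k^{-2m}$. Thus $\ell_k\gtrsim k^{1/(2m+1)}$.

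Finally, let $F_i=\nabla f_i$. By \eqref{eq_two}, mollifications of $f_i$ have symmetric Hessians between $0$ and $LI$. Hence $F_i$ is $L$-Lipschitz.
\end{proof}

\begin{rem}
When the $F_i$ are Lipschitz continuous, the proof of (c) uses monotonicity of $T_i$ but not of $F_i$. It therefore covers the programs with coupled constraints in \cite[Example 2.2]{GZ} whenever the local sets are polyhedra and the data have locally Lipschitz gradients. For these programs, Rockafellar's condition on the centralized KKT operator suffices for a linear rate.
\end{rem}

\subsection*{Convergence Rate of Proximal-Evaluation Algorithm}
\begin{thm}\label{thm_new}
Let Assumption \ref{ass_4} hold, and let $\hat z^k$ be the iterate $z^s$ of Algorithm \ref{alg} that is current in round $k$. Then $\|\hat z^k-z^*\|=O(\exp(-c\rho_k))$, where
\[
\rho_k=k^{\min\{1,(1+p)/2\}}\ \text{ if }N=2,\qquad
\rho_k=\begin{cases}k^{(1+p)/2}/\sqrt{\log k},&p<1,\\ k/\log k,&p=1,\\ k,&p>1,\end{cases}\quad\text{if }N\ge3.
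\]
\end{thm}
\begin{proof}
We show that the stages converge linearly, and then count their rounds.

\step{1} For $z\in H$ put $g=\tilde T(z)$ and $\bar g=\tilde T(z-\gamma g)$. Since $\ip{\bar g}{z-\gamma g-z^*}\ge0$ and $\|\bar g-g\|\le\|g\|/2$,
\[
\|z-\gamma\bar g-z^*\|^2\le\|z-z^*\|^2+\gamma^2\|\bar g-g\|^2-\gamma^2\|g\|^2\le q_0^2\|z-z^*\|^2.
\]
We have $\eta_sh(\eta_s)\lesssim q^s$. So Lemma \ref{lem_korn}(b) and the stopping rules give
\[
\|\mathrm{Sum}_s(x)-\tilde T(x)\|\lesssim q^s(1+\|x-z^*\|).
\]
For $N=2$ this follows from $v_1+v_2=\tilde T(y_1)+T_2(y_2)-T_2(y_1)$ and $\|\tilde T(y_1)-\tilde T(x)\|\le Lq^s$.

With $\epsilon_s=\|z^s-z^*\|$ we obtain $\|\bar z^s-z^*\|\lesssim\epsilon_s+q^s$ and
\[
\epsilon_{s+1}\le q_0\epsilon_s+Mq^s(1+\epsilon_s).
\]
Thus $1+\epsilon_{s+1}\le(1+Mq^s)(1+\epsilon_s)$, so $\epsilon_s$ is bounded. As $q_0<q$, it follows that $\epsilon_s=O(q^s)$.

\step{2} By Step 1, both targets of stage $s$ and all points $y_i$ stored during it lie within $O(q^s)$ of $z^*$. Consider a cycle inside $\mathrm{Track}_i$ that starts with $d=\|y_i-x\|$. Then $d>\eta_s$, so $h(d)\lesssim s$. Lemma \ref{lem_korn}(b) and \eqref{eq_cycle} give
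\begin{equation}\label{eq_gain}
\|y^m-x\|\lesssim\frac{\alpha s}{m+1}\,d.
\end{equation}
So the cycle uses $O(1+\alpha s)$ evaluations.

If $N\ge3$, the distance must shrink by a factor $O(s)$, which takes $O(\log(s+1))$ cycles. If $N=2$, agent 1 needs $O(1)$ cycles. The single cycle of agent 2 has $\|b^0-T_2(y_1)\|=\|\tilde T(y_1)\|\lesssim q^s=s\eta_s$. By \eqref{eq_cycle} it also uses $O(1+\alpha s)$ evaluations.

\step{3} Let round $k$ belong to stage $S$, so that $S\le k<k_{S+1}$. Put $\lambda=1$ if $N=2$, and $\lambda=\log(S+1)$ otherwise. By Step 2, $k_{s+1}-k_s\lesssim\lambda(1+Sk_s^{-p})$ for $s\le S$. Let $B=(\lambda S^2)^{1/(1+p)}$. Among the first $S$ stages, those that start before round $B$ end by round $B+O(\lambda S)$. The others take $O(\lambda S+\lambda S^2B^{-p})=O(\lambda S+B)$ rounds in total. Hence
\[
k\lesssim\lambda S+(\lambda S^2)^{1/(1+p)}.
\]
This gives $S\gtrsim\rho_k$ unless $N\ge3$ and $p>1$.

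In that case $\alpha s\le s^{1-p}$, because $k_s\ge s$. By \eqref{eq_gain}, for large $s$ every cycle stops after one evaluation and multiplies $d$ by $O(s^{1-p})$. So each stage takes $O(1)$ rounds, and $S\gtrsim k$. In all cases the error is $O(q^S)$, which proves the theorem.
\end{proof}

\section{Lower Bounds}
\subsection*{Performance of Proximal-Correction Algorithm}
\begin{thm}\label{thm_sharp}
Let $N=2$, $W=\frac12\1\1^\top$, $\tilde W=(I+W)/2$ and $\alpha=1$. Start \eqref{eq_PC} from $z_1^0=-z_2^0=2\rho$, with $\rho>0$ small enough. Then for $i=1,2$ and all $k\ge2$,
\[
|z_i^k|\ge\exp(-Mk^{1/3})\ \text{ in Example \ref{ex_1}},\qquad
|z_i^k|\ge\exp(-Mk^{1/5})\ \text{ in Example \ref{ex_2}}.
\]
\end{thm}
In both examples $z^*=0$. Dividing the operators by $\alpha$ gives the same result for any other penalty.

\begin{proof}
Write $\sqrt CY^k=(u_k,-u_k)$ and $\lambda_i=\lambda_i(z_i^{k+1})$. The iteration reads
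\begin{equation}\label{eq_plane}
\begin{gathered}
(1+\lambda_1)z_1^{k+1}=\tfrac34z_1^k+\tfrac14z_2^k-u_k,\qquad
(1+\lambda_2)z_2^{k+1}=\tfrac14z_1^k+\tfrac34z_2^k+u_k,\\
u_{k+1}=u_k+\tfrac14(z_1^{k+1}-z_2^{k+1}),
\end{gathered}
\end{equation}
with $Z^1=0$ and $u_1=\rho$. By \eqref{eq_energy} with $\xi^*=0$, the energy $E_k=\|Z^k\|_{\tilde W}^2+4|u_k|^2$ is nonincreasing. Hence $|u_k|\le\rho$ for $k\ge1$.

In both examples,
\[
\lambda_1(z)=\ii\kappa(\ell(z))+O(1),\qquad\lambda_2(z)=-\ii\kappa(\ell(z))+O(1),
\]
where $\kappa$ is Lipschitz continuous and $\kappa(\ell)\asymp\ell$ for large $\ell$. In Example \ref{ex_1}, $\kappa(\ell)=\ell/2$.

\step{1} The constants in this step do not depend on $\rho$. We show by induction that $u_k\ne0$ and $|z_i^k|\le|u_k|/2$ for $k\ge1$. This is true for $k=1$. Assume it for $k$, and put $\ell_k=\ell(u_k)$.

The first two right sides in \eqref{eq_plane} have modulus between $\frac12|u_k|$ and $\frac32|u_k|$. So $z_i^{k+1}\ne0$, and $m_i=\ell(z_i^{k+1})\ge\ell_k-1$ by nonexpansiveness. In particular $m_i$ is large and $|1+\lambda_i|\asymp m_i$. Taking logarithms gives $m_i-\log m_i=\ell_k+O(1)$, and hence
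\begin{equation}\label{eq_size}
m_i=\ell_k+\log\ell_k+O(1),\qquad|z_i^{k+1}|\asymp|u_k|/\ell_k.
\end{equation}
Thus $u_{k+1}=u_k(1+O(1/\ell_k))$, which closes the induction for small $\rho$. It also shows that $|z_i^k|\lesssim|u_k|/\ell_k$ for all $k\ge1$.

By \eqref{eq_size}, $m_1-m_2=O(1)$, and so $\lambda_1+\lambda_2=O(1)$. Adding the first two equations of \eqref{eq_plane} gives
\[
(1+\lambda_1)(z_1^{k+1}-z_2^{k+1})=z_1^k+z_2^k-(2+\lambda_1+\lambda_2)z_2^{k+1}=O(|u_k|/\ell_k).
\]
Consequently
\begin{equation}\label{eq_slow}
|u_{k+1}-u_k|\lesssim a_k:=|u_k|/\ell_k^2,\qquad|\ell_{k+1}-\ell_k|\lesssim\ell_k^{-2}.
\end{equation}
So $\ell_k^3\le\ell_1^3+O(k)$. Together with \eqref{eq_size}, this proves the claim for Example \ref{ex_1}.

\step{2} Now consider Example \ref{ex_2}. By \eqref{eq_ex}, the map $I+T_i$ expands distances by a factor of at least $2$ near the origin. Hence $b_k=\|Z^{k+1}-Z^k\|$ satisfies $b_k\le\frac12b_{k-1}+|u_k-u_{k-1}|$ for $k\ge2$. For small $\rho$, \eqref{eq_slow} gives $a_{k-1}\le\frac32a_k$. Therefore $b_k/a_k\le\frac34b_{k-1}/a_{k-1}+O(1)$, and $b_k\lesssim a_k$. Since $D=0$, identity \eqref{eq_energy} now yields
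\begin{equation}\label{eq_loss}
E_k-E_{k+1}\lesssim\Big(\ell_k^{-4}+\ell_k^{-2}\max_i\sigma(m_i)\Big)E_k,\qquad\log E_k=-2\ell_k+O(1).
\end{equation}

\step{3} Let $I_j=[\frac52\cdot4^j,\frac72\cdot4^j]$ with $j$ large. If $\ell_k\in I_j$, then $\dist(m_i,J)\ge4^{j-1}$ by \eqref{eq_size}, so $\sigma(m_i)\le\ell_k^{-2}$. By \eqref{eq_loss}, $\log E_k$ then falls by $O(4^{-4j})$ in that iteration. The increments of $\ell_k$ are bounded. So while $\ell_k$ crosses $I_j$, there is a run of iterations inside $I_j$ during which $\log E_k$ falls by at least $4^j$. Such a run has length at least $c\,4^{5j}$.

For large $\ell_k$, choose $j$ with $4^{j+1}\le\ell_k<4^{j+2}$. Then $I_j$ has been crossed, so $k\gtrsim\ell_k^5$. The claim follows from \eqref{eq_size}.
\end{proof}

\subsection*{Performance of Arbitrary Resolvent Methods}
\begin{defi}
A \emph{resolvent method} is a deterministic rule of the following kind. At step $k$ it uses the earlier answers to choose an agent $i_k$, a penalty $\alpha_k>0$ and a point $u^k\in H$. It receives the answer $\prox_{\alpha_kT_{i_k}}(u^k)$ and then outputs a point $\hat z^k\in H$.
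\end{defi}

The queries need not lie in the span of earlier answers, and the penalties may be chosen adaptively. In particular, the definition includes Douglas--Rachford and projective splitting, together with their restarted, inertial and Anderson-accelerated variants.

\begin{thm}\label{thm_lower}
For every resolvent method on $H=\ell^2$ there are continuous monotone maps $T_1,\dots,T_N$ with $\|T_i(z)\|\le\frac12\|z\|+2$ and the following properties. The map $\tilde T-I$ is $\frac14$-Lipschitz, the zero of $\tilde T$ satisfies $\|z^*\|\le1$, and for all $k\ge1$,
\[
\|\hat z^k-z^*\|\ge\exp\Big(-202\min\big\{k,\sqrt{\Lambda_k}\big\}\Big),\qquad\Lambda_k=\sum_{m=1}^k\Big(1+\frac1{\alpha_m}\Big).
\]
\end{thm}

These problems satisfy Assumption \ref{ass_4} with $L=\frac54$ and $a=\frac43$. A distributed algorithm is simulated by a resolvent method with $N$ steps per round, in which idle agents make a dummy query with penalty $1$. If its penalties in round $k$ are at least $k^{-p}$, then its error after $k$ rounds is at least
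\[
\exp\big(-Mk^{\min\{1,(1+p)/2\}}\big),
\]
where $M$ depends only on $N$. This is the order in Theorem \ref{thm_new}.

In the proof, the solution has one component in each of infinitely many blocks, and component $j$ is concealed by a skew operator of norm about $j$. By Lemma \ref{lem_korn}, such an operator can only be switched on gradually as one approaches the solution. The method may query all the intermediate operators, so they must conceal the same vector. The following family does this.

Regard $\mathcal L=L^2(\R;\mathbb C^2)$, with variable $\zeta$, as a real Hilbert space. For $t\ge0$ and $K>0$ define
\[
A_t(\zeta)=\begin{pmatrix}t\zeta&1\\1&-t\zeta\end{pmatrix},\qquad S_t=\ii tA_t^{-1},\qquad
e^{K}=\sqrt{K/\pi}\;A_K^{-1}\binom10,
\]
where $S_t$ acts on $\mathcal L$ by multiplication. For a list $\mathcal B=(\beta_1,\dots,\beta_r)$ of positive numbers, let $V(\mathcal B)\subset\mathcal L$ be the subspace of functions
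\[
\frac{f(\zeta)}{\prod_{m=1}^r(\zeta^2+\beta_m^2)},\qquad f\text{ a $\mathbb C^2$-valued polynomial of degree less than }2r.
\]
Thus $V(\emptyset)=\{0\}$, and appending a number to the list enlarges the space.

\begin{propo}\label{prop_hide}
\begin{enumerate}[(a)]
\item Each $S_t$ is skew, $S_0=0$, $\|S_t-S_{t'}\|\le|t-t'|$, and $\|e^K\|=1$.
\item For $\nu>0$ and $t\ge0$ there is $\beta\ge1/\nu$ such that $(\nu\pm S_t)^{-1}V(\mathcal B)\subset V(\mathcal B,\beta)$ for every $\mathcal B$. If $t>0$, then also $(\nu+S_t)^{-1}e^t\in V(\mathcal B,\beta)$.
\item If $\sum_m1/\beta_m\le K/8$, then $\dist(e^K,V(\mathcal B))\ge\frac12$.
\end{enumerate}
\end{propo}
The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We build a model problem, bound what one query reveals, and then embed the space of the method into the model.

\step{1} Let $\mathcal H=H_0\oplus H_1\oplus H_2\oplus\cdots$, with $H_0=\ell^2$ and $H_j=\mathcal L$ for $j\ge1$. For $j\ge1$ put
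\[
K_j=16j,\qquad r_j=\exp(-67j),\qquad e_j=e^{K_j}\in H_j.
\]
For $y\in H_j$ define
\begin{gather*}
t_j(y)=\min\Big\{K_j,\ \tfrac14\Big(\log\frac{2^{-j}}{\|y\|}\Big)_+\Big\},\qquad t_j(0)=K_j,\\
\psi_j(y)=\min\Big\{1,\ \tfrac18\Big(9-\frac{\|y\|}{r_j}\Big)_+\Big\},\qquad
\chi_j(y)=\Big(1-\frac{2\|y-r_je_j\|}{r_j}\Big)_+,
\end{gather*}
and let $\chi_0=1$. Since $9r_j\le2^{-j}\exp(-4K_j)$, we have
\begin{equation}\label{eq_gate}
\psi_j(y)\ne0\ \Longrightarrow\ t_j(y)=K_j.
\end{equation}
Define $\Sigma,G:\mathcal H\to\mathcal H$ by $\Sigma(x)_0=G(x)_0=0$ and
\[
\Sigma(x)_j=S_{t_j(x_j)}x_j,\qquad G(x)_j=\chi_{j-1}(x_{j-1})\,\psi_j(x_j)\,r_je_j\qquad(j\ge1).
\]
The model operators are
\[
\mathcal T_1=\tfrac12I+\Sigma-G,\qquad\mathcal T_2=\tfrac12I-\Sigma,\qquad\mathcal T_i=0\quad(i\ge3).
\]

Block $j$ of $\Sigma$ is continuous and bounded by $2^{-j}$. So $\Sigma$ is continuous and $\|\Sigma(x)\|\le1$. Let $0<\|y'\|\le\|y\|$ in $H_j$, and put $t=t_j(y)$, $t'=t_j(y')$. Then
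\[
\|S_ty-S_{t'}y'-S_t(y-y')\|\le\tfrac14\|y'\|\log\frac{\|y\|}{\|y'\|}\le\tfrac14\|y-y'\|,
\]
and the left side vanishes for $y'=0$. Since $S_t$ is skew, summing over the blocks gives
\[
|\ip{\Sigma(x)-\Sigma(x')}{x-x'}|\le\tfrac14\|x-x'\|^2.
\]
Next, $\|G(x)\|\le1$ and
\[
\|G(x)_j-G(x')_j\|\le2\exp(-67)\|x_{j-1}-x'_{j-1}\|+\tfrac18\|x_j-x_j'\|.
\]
So $G$ is $\frac14$-Lipschitz, and all $\mathcal T_i$ are continuous and monotone. Their sum is $I-G$, whose unique zero is $x^*=\sum_{j\ge1}r_je_j$.

\step{2} A \emph{state} is a triple $(j,\mathcal B,b)$ with $j\ge1$ and $\sum_m1/\beta_m\le b\le2j=K_j/8$. Its subspace is
\[
X(j,\mathcal B)=H_0\oplus\cdots\oplus H_{j-1}\oplus V(\mathcal B),\qquad V(\mathcal B)\subset H_j.
\]
By Proposition \ref{prop_hide}(c), every $x\in X(j,\mathcal B)$ satisfies
\begin{equation}\label{eq_far}
\|x-x^*\|\ge\|x_j-r_je_j\|\ge r_j/2.
\end{equation}

Let $u\in X(j,\mathcal B)$, $x=\prox_{\alpha\mathcal T_i}(u)$ and $\nu=\frac12+\frac1\alpha$. We claim that $x$ lies in the subspace of the following new state:
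\begin{equation}\label{eq_state}
\begin{cases}
(j,(\mathcal B,\beta),b+\nu)\ \text{ for some }\beta\ge1/\nu,&\text{if }b+\nu\le2j,\\
(j+2,\emptyset,0),&\text{if }b+\nu>2j.
\end{cases}
\end{equation}
In both cases the new subspace contains the old one. For $i\ge3$ we have $x=u$, so the claim is clear. For $i=1,2$, block $l\ge1$ of the resolvent equation reads
\begin{equation}\label{eq_block}
(\nu\pm S_{t_l(x_l)})x_l=u_l/\alpha+\theta_lr_le_l.
\end{equation}
Here the sign is $+$ and $\theta_l=\chi_{l-1}(x_{l-1})\psi_l(x_l)$ if $i=1$. The sign is $-$ and $\theta_l=0$ if $i=2$. By \eqref{eq_gate}, $\theta_l\ne0$ implies $t_l(x_l)=K_l$.

Suppose that $\chi_l(x_l)=0$ for some $l\ge j$. Then \eqref{eq_block} gives $x_{l+1}=0$. Since $\chi_{l+1}(0)=0$, all later blocks vanish as well.

If $b+\nu\le2j$, then $x_j\in V(\mathcal B,\beta)$ by \eqref{eq_block} and Proposition \ref{prop_hide}(b). Part (c) gives $\chi_j(x_j)=0$, and the claim follows.

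If $b+\nu>2j$, we use that $u_{j+1}=0$, so that
\[
x_{j+1}=\theta_{j+1}r_{j+1}(\nu+S_{K_{j+1}})^{-1}e_{j+1}.
\]
For $\nu\ge2$, this vector has norm at most $r_{j+1}/2$. For $\nu<2$, it lies in a space $V(\beta)$ with $1/\beta<2\le K_{j+1}/8$. Either way $\chi_{j+1}(x_{j+1})=0$, so $x\in X(j+2,\emptyset)$. This proves the claim.

\step{3} Run the method from the state $(1,\emptyset,0)$. We maintain a finite-dimensional subspace $\mathcal D\subset\ell^2$, initially $\{0\}$, and a linear isometry $U$ from $\mathcal D$ into the subspace $X$ of the current state. We extend $U$ in two ways.
\begin{enumerate}[(i)]
\item To put a new vector $u\in\ell^2$ into the domain, send its normalized component orthogonal to $\mathcal D$ to a unit vector of $H_0$ orthogonal to $U\mathcal D$.
\item To put a new vector $x\in X$ into the range, send any unit vector orthogonal to $\mathcal D$ to the normalized component of $x$ orthogonal to $U\mathcal D$.
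\end{enumerate}
Both operations preserve the inclusion $U\mathcal D\subset X$.

At step $k$, apply (i) to $u^k$, compute $x=\prox_{\alpha_k\mathcal T_{i_k}}(Uu^k)$, and update the state by \eqref{eq_state}. Apply (ii) to $x$ and answer $U^{-1}x$. If the level has jumped from $j$ to $j+2$, apply (ii) also to $e_j$ and $e_{j+1}$. Finally, apply (i) to the output $\hat z^k$ and to the $k$th basis vector of $\ell^2$.

In the limit, $U$ extends to an isometry from $\ell^2$ into $\mathcal H$. As $\nu\ge\frac12$, the level jumps infinitely often. So the closed range of $U$ contains every $e_j$, and hence $x^*$.

Set $T_i=U^*\mathcal T_iU$. These maps are continuous and monotone, and they obey the stated growth bound. The map $\tilde T-I=-U^*GU$ is $\frac14$-Lipschitz, and $z^*=U^*x^*$. If $x=Uy$ and $x+\alpha\mathcal T_i(x)=Uu$, then $y+\alpha T_i(y)=u$. So all answers given to the method are the true resolvents of these fixed operators.

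Suppose that $s$ jumps have occurred in the first $k$ steps. Then $s\le k$. Leaving level $j$ requires queries whose values of $\nu$ add up to more than $2j$, so
\[
\Lambda_k\ge2\big(1+3+\dots+(2s-1)\big)=2s^2.
\]
The level after step $k$ is $2s+1$. By \eqref{eq_far},
\[
\|\hat z^k-z^*\|=\|U\hat z^k-x^*\|\ge\tfrac12\exp(-67(2s+1))\ge\exp(-134s-68).
\]
Since $s\le\min\{k,\sqrt{\Lambda_k}\}$ and this minimum is at least $1$, the theorem follows.
\end{proof}

\begin{rem}
For a fixed $k$, the same bound holds in $\R^n$ whenever $n\ge3k+1$. In Step 3, extend $U$ only by the $k$ queries, answers and outputs. Then put $x^*$ into the range as in (ii), and complete the domain by (i).
\end{rem}

\section{Conclusions}
Splitting a well-conditioned monotone inclusion can cost the linear rate of PPA, and we have determined the size of this loss. Under assumptions on the sum alone, Proximal-Correction gains of order $k^{1/5}$ digits in $k$ rounds in the worst case, or $k^{1/3}$ digits for strongly monotone sums. The best constant-penalty method gains of order $k^{1/2}$ digits, up to a factor $\sqrt{\log k}$ when $N\ge3$. Penalties that decay like $k^{-p}$ with $p>1$ restore the linear rate, and no $p<1$ does. For convex minimization nothing is lost.

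Some questions remain open. For $N\ge3$ and $p\le1$, the upper and lower bounds differ by a logarithmic factor in the exponent. Theorem \ref{thm_lower} concerns deterministic methods in large or infinite dimension, and we have not treated randomized methods. Algorithm \ref{alg} uses a spanning tree and bounds on $a$ and $L$, and it would be useful to reach the same rates without them.

\appendix
\section{Proof of Proposition \ref{prop_hide}}
\textbf{(a)} The matrix $A_t$ is real symmetric and $A_t^2=(1+t^2\zeta^2)I$. Hence $S_t$ is skew and $\|S_t\|\le t$. For $t,t'>0$ we have pointwise
\[
S_t-S_{t'}=S_t(S_{t'}^{-1}-S_t^{-1})S_{t'},\qquad S_t^{-1}=-\ii\begin{pmatrix}\zeta&1/t\\1/t&-\zeta\end{pmatrix}.
\]
So $\|S_t-S_{t'}\|\le tt'|1/t-1/t'|=|t-t'|$. Also $\|e^K\|^2=\frac K\pi\int_\R(1+K^2\zeta^2)^{-1}d\zeta=1$.

\medskip\noindent\textbf{(b)} For $t=0$ take $\beta=1/\nu$. For $t>0$ take $\beta=(t^{-2}+\nu^{-2})^{1/2}$. Then
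\[
(\nu\pm S_t)^{-1}=\frac{\nu(1+t^2\zeta^2)I\mp\ii tA_t}{\nu^2t^2(\zeta^2+\beta^2)},\qquad
(\nu+S_t)^{-1}e^t=\sqrt{\frac t\pi}\;\frac{\nu A_t-\ii tI}{\nu^2t^2(\zeta^2+\beta^2)}\binom10.
\]
The numerators have degrees $2$ and $1$ in $\zeta$, which proves both claims.

\medskip\noindent\textbf{(c)} Let $v\in V(\mathcal B)$, and put $g=(e^K-v)_1+\ii(e^K-v)_2$. Then $\|g\|_{L^2}\le\sqrt2\,\|e^K-v\|$ and
\[
g(\zeta)=\frac{\sqrt{K/\pi}}{K\zeta-\ii}-(v_1+\ii v_2)(\zeta).
\]
Define
\[
B(\zeta)=\prod_m\frac{\zeta-\ii\beta_m}{\zeta+\ii\beta_m},\qquad\varphi(\zeta)=\frac{\sqrt{K/\pi}\;B(\zeta)}{K\zeta+\ii}.
\]
Since $|B|=1$ on $\R$, we have $\|\varphi\|_{L^2}=1$. The zeros of $B$ cancel the poles of $v$ in the upper half-plane. So the only possible pole of $g\varphi$ there is $\ii/K$, which comes from the first term of $g$. Moreover $g\varphi=O(|\zeta|^{-2})$ at infinity. The residue theorem gives $\int_\R g\varphi\,d\zeta=B(\ii/K)$. By the Cauchy--Schwarz inequality,
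\[
\sqrt2\,\|e^K-v\|\ge|B(\ii/K)|=\prod_m\Big(1-\frac2{K\beta_m+1}\Big)\ge1-\frac2K\sum_m\frac1{\beta_m}\ge\frac34.
\]
Hence $\|e^K-v\|\ge3/(4\sqrt2)>\frac12$.\qed

\end{document}
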